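# STRONG CONSISTENCY OF SIEVE ESTIMATORS IN THE MULTIPLICATIVE INTENSITY MODEL VIA A SCORE INEQUALITY

Claude

*Autonomous unpublished manuscript*

For i.i.d. copies of a multiplicative intensity process, Karr (1987) proved strong $L^1$-consistency of maximum likelihood estimators over a sieve of log-Lipschitz functions with mesh $n^{-1/4+\eta}$, $0<\eta<1/4$. He assumed that the baseline intensity has integrable variance and a mean bounded above and away from zero, that the number of points has a finite second moment, and that an entropy is finite. A short, elementary proof is given that does not use the last assumption. The $L^1$-error is bounded directly, by differentiating the log-likelihood in a single direction. A separate argument also removes the moment assumption on the number of points and admits all meshes with $a_n\to0$ and $na_n\to\infty$. A Poisson example shows that the condition $na_n\to\infty$ cannot be weakened.

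*Key words and phrases.* Counting process, multiplicative intensity model, method of sieves, strong consistency, score inequality.

## 1. Introduction

In the multiplicative intensity model of Aalen (1978) the likelihood has no maximum over the full parameter space. Karr (1987) dealt with this by the method of sieves of Grenander (1981). His main result, Theorem 3.3 there, asserts that the restricted maximizers exist and, under the assumptions listed above, converge almost surely in $L^1$. The aim of this paper is to prove that theorem by simpler means. We first describe the model, then compare the two proofs.

Let $N$ be a counting process on $[0,1]$ with $N_0=0$ and stochastic intensity $\alpha_t\lambda_t$. The baseline process $\lambda$ is nonnegative, predictable and observed, while $\alpha$ is an unknown, deterministic, nonnegative element of $L^1[0,1]$. Probabilities and expectations always refer to the true $\alpha$. Put $m_t=E[\lambda_t]$. Since $N_t-\int_0^t\alpha_s\lambda_s\,ds$ is a local martingale, localization and monotone convergence give

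$$E[N_t]=\int_0^t\alpha_sm_s\,ds. \tag{1.1}$$

This is the only consequence of the martingale property that we use.

The data are i.i.d. copies $(N^{(i)},\lambda^{(i)})$ of $(N,\lambda)$. With $N^n=\sum_{i=1}^nN^{(i)}$ and $\lambda^n=\sum_{i=1}^n\lambda^{(i)}$, the log-likelihood of a candidate $\beta$ is

$$L_n(\beta)=\int(1-\beta)\lambda^n+\int(\log\beta)\,dN^n. \tag{1.2}$$

Unless indicated otherwise, integrals are over $[0,1]$ and with respect to Lebesgue measure.

Karr's proof works with *values* of the log-likelihood. It approximates $\alpha$ within the sieve, both in norm and in entropy. It then shows, by Burkholder's inequality and the Marcinkiewicz–Zygmund strong law, that the expected log-likelihood evaluated at the estimator $\hat\alpha$ tends to its maximum. Finally it converts this into $L^1$-convergence. For the first and last steps it refers to Grenander (1981).

We use one *derivative* of the log-likelihood instead. If $\beta$ belongs to the sieve and $\psi$ is a suitable Lipschitz approximation to the sign of $\hat\alpha-\beta$, then $\hat\alpha e^{-t\psi}$ remains in the sieve for small $t>0$. Hence

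$$\int\psi\hat\alpha\lambda^n\le\int\psi\,dN^n.$$

On replacing sample means by expectations, this says that $\int\psi(\hat\alpha-\alpha)m$ is asymptotically nonpositive. When $\beta$ is near $\alpha$ in $L^1$, that integral is already close to the weighted $L^1$-error. Thus the entropy approximation and the final conversion both disappear. The remaining probabilistic step needs only the variance of a sum and the triangle inequality.

Sections 2 and 3 contain the complete proof. The other two sections are supplements, on which it does not depend. In Section 4, assuming only the two conditions on the baseline intensity, we obtain consistency whenever $a_n\to0$ and $na_n\to\infty$. Section 5 gives examples and shows that this range is sharp. Karr's results on rates and asymptotic normality are not considered.

Several ideas are borrowed. Testing against an approximate sign or a truncated difference is a standard device in the $L^1$-theory of elliptic equations [Brezis and Strauss (1973), Bénilan et al. (1995)]. In shape-constrained density estimation, Dümbgen and Rufibach (2009) characterize the estimator through admissible perturbations of its logarithm, and Eggermont and LaRiccia (2000) derive error bounds from contraction properties. The use of compactness for existence and of integration by parts for the random error is retained from Karr (1987).

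General theories of sieve estimation [Geman and Hwang (1982), Wong and Shen (1995) and, recently, Kaji (2026)] compare likelihood values under conditions on the size of the sieve; van de Geer (1995) treats counting processes by such methods. Wong and Shen also truncate log-likelihood ratios, but in order to control their tails. As far as we know, the direct argument below has not previously been applied to this estimator.

## 2. A strong law

We need one probabilistic estimate. Its proof is Rajchman's classical device of passing to the subsequence of squares [see Chung (1974), Section 5.1].

**LEMMA 2.1.** *Let $\nu$ be a probability measure on $[0,1]$, and let $X^{(1)},X^{(2)},\dots$ be i.i.d. measurable, mean zero processes with $\sigma^2=\int E[(X^{(1)}_s)^2]\,\nu(ds)<\infty$. Put $S^n=\sum_{i=1}^nX^{(i)}$. Then for each $\eta>0$, almost surely,*

$$\int|S^n|\,d\nu=o(n^{3/4+\eta}).$$

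**PROOF.** Write $\|\cdot\|$ for the norm of $L^1(\nu)$. By the Cauchy–Schwarz inequality and independence, $E[\|S^n\|^2]\le n\sigma^2$. For $k^2\le n<(k+1)^2$,

$$\|S^n\|\le U_k:=\|S^{k^2}\|+\sum_{i=k^2+1}^{k^2+2k}\|X^{(i)}\|,$$

and $E[U_k^2]^{1/2}\le k\sigma+2k\sigma$ by the triangle inequality. Therefore $\sum_kU_k^2/k^{3+4\eta}$ has finite expectation, so its terms tend to zero almost surely. Since $k^{3/2+2\eta}\le n^{3/4+\eta}$, the lemma follows. □

## 3. Consistency via a score inequality

For $0<a\le1$, Karr's sieve set $I(a)$ consists of the absolutely continuous functions $\beta$ on $[0,1]$ such that $a\le\beta\le1/a$ and, wherever the derivative exists, $|\beta'|/\beta\le1/a$. (For $a>1$ there are no such functions.) Equivalently, $\beta\in I(a)$ if and only if $\log\beta$ lies in the convex set

$$G(a)=\{g:\ |g_t|\le\log(1/a)\ \text{ and }\ |g_t-g_s|\le|t-s|/a\ \text{ for all }s,t\}. \tag{3.1}$$

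The following is Theorem 3.3 of Karr (1987), without its entropy hypothesis and without the requirement that $\alpha$ be left-continuous with right-hand limits.

**THEOREM 3.2.** *Let $\alpha\in L^1_+[0,1]$, and suppose that:*

(i) *there are constants with $0<c\le m_s\le C<\infty$ for all $s$;*

(ii) $\int_0^1\operatorname{Var}(\lambda_s)\,ds<\infty$;

(iii) $E[N_1^2]<\infty$.

*Then the following hold almost surely.*

(a) *For all $n$ and all $a\in(0,1]$, $L_n$ attains its maximum over $I(a)$.*

(b) *If $a_n=n^{-1/4+\eta}$ with $0<\eta<1/4$, and $\hat\alpha=\hat\alpha(n,a_n)$ is any maximizer of $L_n$ over $I(a_n)$, then $\|\hat\alpha-\alpha\|_1\to0$.*

**PROOF.** By (i) and (1.1), $\int\lambda^n$ and $N_1^n$ are almost surely finite, so $g\mapsto L_n(e^g)$ is continuous in the uniform norm. The set $G(a)$ is nonempty and, by the Arzelà–Ascoli theorem, compact. This proves (a).

For (b), fix $\varepsilon\in(0,1)$ and a strictly positive Lipschitz function $\beta$ with $\|\alpha-\beta\|_1\le\varepsilon$. Write $a=a_n$, and take $n$ so large that $\beta\in I(a)$. Put $g=\log\hat\alpha$, $h=\log\beta$ and

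$$\psi=\max\{-1,\ \min\{(g-h)/\varepsilon,\ 1\}\}.$$

Then $|\psi|\le1$, and $\psi$ is Lipschitz with constant $2/(a\varepsilon)$.

*The score inequality.* The function

$$g-\varepsilon\psi=\max\{g-\varepsilon,\ \min\{h,\ g+\varepsilon\}\}$$

lies between $g$ and $h$. It is Lipschitz with constant $1/a$, because maxima and minima preserve that property. Hence it belongs to $G(a)$, and by convexity so does $g-t\psi$ for $0\le t\le\varepsilon$. The derivative of $L_n(\hat\alpha e^{-t\psi})$ at $t=0$ is therefore nonpositive; that is,

$$\int\psi\hat\alpha\lambda^n\le\int\psi\,dN^n. \tag{3.3}$$

*The approximate sign.* Where $|g-h|\ge\varepsilon$ we have $\psi(\hat\alpha-\beta)=|\hat\alpha-\beta|$. Elsewhere $\psi(\hat\alpha-\beta)\ge0$ and $|\hat\alpha-\beta|\le(e^\varepsilon-1)\beta\le2\varepsilon\beta$. In both cases $|\hat\alpha-\beta|\le\psi(\hat\alpha-\beta)+2\varepsilon\beta$, so that

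$$|\hat\alpha-\alpha|\le\psi(\hat\alpha-\alpha)+r,\qquad r:=2|\alpha-\beta|+2\varepsilon\beta. \tag{3.4}$$

Here $\|r\|_1\le K\varepsilon$, with $K=4+2\|\alpha\|_1$.

*Passage to the limit.* Put $A^n_t=\lambda^n_t-nm_t$ and $R^n_t=N^n_t-n\int_0^t\alpha m$. By (3.3) and integration by parts,

$$\begin{aligned}
n\int\psi(\hat\alpha-\alpha)m&\le\int\psi\,dR^n-\int\psi\hat\alpha A^n\\
&=\psi_1R^n_1-\int\psi'R^n-\int\psi\hat\alpha A^n\\
&\le|R^n_1|+\frac{2}{a\varepsilon}\|R^n\|_1+\frac1a\|A^n\|_1.
\end{aligned} \tag{3.5}$$

Both $A^n$ and, by (1.1), $R^n$ are sums of i.i.d. mean zero processes. Lemma 2.1 applies to $A^n$ with $\nu$ Lebesgue measure, by (ii). Since $\operatorname{Var}(N_t)\le E[N_1^2]<\infty$, it applies to $R^n$ with $\nu$ either Lebesgue measure or the unit mass at $1$. Thus $|R_1^n|$, $\|R^n\|_1$ and $\|A^n\|_1$ are all $o(n^{3/4+\eta})=o(na_n)$, on an event of probability one that does not depend on $\varepsilon$, $\beta$ or the choice of maximizers.

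On that event the last line of (3.5) is $o(n)$. Integrating (3.4) against $m$ therefore gives

$$c\,\limsup_n\|\hat\alpha-\alpha\|_1\le CK\varepsilon.$$

Since $\varepsilon$ is arbitrary, (b) follows. □

## 4. Smaller meshes

Inequalities (3.3) and (3.4) hold for every mesh $a$ with $\beta\in I(a)$; the exponent $1/4$ entered only through Lemma 2.1. To go beyond Karr's theorem we replace that lemma by the ordinary strong law of large numbers and two other standard facts. The first is that a nonnegative supermartingale with finite initial value is almost surely bounded. The second is the inequality of Hoeffding (1963): for independent $Y_i$ with values in $[-b,b]$ and $\varepsilon>0$,

$$P\Big\{\sum_{i=1}^n(Y_i-E[Y_i])\ge n\varepsilon\Big\}\le\exp\{-n\varepsilon^2/(2b^2)\}. \tag{4.1}$$

The union bound over sign patterns used below is familiar from $L^1$ density estimation [Devroye (1983)].

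**THEOREM 4.2.** *Let $\alpha\in L^1_+[0,1]$, and assume* (i) *and* (ii) *of Theorem* 3.2. *Let $a_n\in(0,1]$ be constants with $a_n\to0$ and $na_n\to\infty$. Then, almost surely, maximizers $\hat\alpha=\hat\alpha(n,a_n)$ exist and every choice of them satisfies $\|\hat\alpha-\alpha\|_1\to0$.*

**PROOF.** The proof of existence did not use (iii). Take $\varepsilon,\beta,\psi,r$ as before, and put $M^{(i)}_t=N^{(i)}_t-\int_0^t\alpha\lambda^{(i)}$ and $M^n=\sum_{i=1}^nM^{(i)}$. By (3.3) and (3.4),

$$\int|\hat\alpha-\alpha|\lambda^n\le\int\psi\,dM^n+\int r\lambda^n. \tag{4.3}$$

The total variation of $M^{(i)}$ is at most $V_i=N^{(i)}_1+\int\alpha\lambda^{(i)}$, and $E[V_1]=2\int\alpha m<\infty$. Choose $b>0$ with $E[V_11(V_1>b)]\le\varepsilon$.

Partition $[0,1]$ into $k=\lceil2/(a_n\varepsilon^2)\rceil=o(n)$ intervals $J_j$ of equal length. On each of them $\psi$ varies by at most $\varepsilon$. Let $f$ range over the $2^k$ functions equal to a constant $\pm1$ on each $J_j$, and set $Y_i(f)=1(V_i\le b)\int f\,dM^{(i)}$. Then

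$$\begin{aligned}
\int\psi\,dM^n&\le\sum_{j=1}^k\Big|\int_{J_j}dM^n\Big|+\varepsilon\sum_{i=1}^nV_i\\
&\le\max_f\sum_{i=1}^nY_i(f)+\sum_{i=1}^nV_i1(V_i>b)+\varepsilon\sum_{i=1}^nV_i.
\end{aligned}$$

We have $|Y_i(f)|\le b$. Also $E[Y_i(f)]\le\varepsilon$, because $\int f\,dM^{(i)}$ has mean zero by (1.1). By (4.1), the maximum exceeds $2n\varepsilon$ with probability at most $2^k\exp\{-n\varepsilon^2/(2b^2)\}$, which is summable in $n$. The Borel–Cantelli lemma, the strong law and (4.3) now yield, almost surely,

$$\limsup_n\frac1n\int|\hat\alpha-\alpha|\lambda^n\le(3+E[V_1]+CK)\varepsilon.$$

Letting $\varepsilon\downarrow0$ along a sequence shows that the left side vanishes almost surely.

It remains to remove the weight. Let $B_n=\{s:\lambda^n_s<nc/2\}$, with Lebesgue measure $|B_n|$. Since

$$\|\hat\alpha-\alpha\|_1\le\frac{2}{nc}\int|\hat\alpha-\alpha|\lambda^n+\frac{|B_n|}{a_n}+\int_{B_n}\alpha,$$

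it suffices to prove that $n|B_n|$ is almost surely bounded.

By (i) and (ii), $v_s=E[\lambda_s^2]$ is positive and integrable. Discard the null set on which it is infinite, and put $\theta_s=c/(2v_s)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$E[e^{-\theta_s\lambda_s}]\le1-c\theta_s+\theta_s^2v_s/2\le e^{-3c\theta_s/4}.$$

Hence

$$Z_n=\int_0^1v_s\exp\{\theta_s(3nc/4-\lambda^n_s)\}\,ds$$

is a nonnegative supermartingale in $n$ with $Z_0=\int v<\infty$, and so is almost surely bounded. On $B_n$ the integrand is at least $v_s\theta_snc/4=nc^2/8$. Thus $n|B_n|\le8Z_n/c^2$, as required. □

## 5. Examples

We conclude with the two standard instances of the model.

*Poisson processes.* Here $\lambda\equiv1$, so Theorems 3.2 and 4.2 apply to every integrable intensity. The condition $na_n\to\infty$ is needed even when the intensity is constant.

**PROPOSITION 5.1.** *Let $\lambda\equiv1$ and $\alpha\equiv1$. If $a_n\in(0,1]$, $a_n\to0$ and $\liminf_n na_n<\infty$, then almost surely $\limsup_n\|\hat\alpha(n,a_n)-1\|_1>0$, for every choice of maximizers.*

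**PROOF.** Write $a=a_n$ and $g=\log\hat\alpha$, and let $T_i$ be the points of $N^n$. The function

$$g^*_t=\max\Big\{\log a,\ \max_i\big(g_{T_i}-|t-T_i|/a\big)\Big\}$$

belongs to $G(a)$, satisfies $g^*\le g$, and agrees with $g$ at each $T_i$. Therefore $L_n(e^{g^*})-L_n(e^g)=n\int(e^g-e^{g^*})$, and maximality forces $g=g^*$.

Pass to a subsequence along which $na_n\le D<\infty$, and put $\delta=1/(8D)$. Each function $t\mapsto g_{T_i}-|t-T_i|/a$ takes values in $(-\delta,\delta)$ on a set of measure at most $4\delta a$. So once $\log a<-\delta$, the set $\{|g|<\delta\}$ has measure at most $4\delta aN^n_1\le N^n_1/(2n)$, which tends to $1/2$ almost surely. Outside this set $|\hat\alpha-1|\ge1-e^{-\delta}$. Consequently $\limsup_n\|\hat\alpha-1\|_1\ge(1-e^{-\delta})/2$. □

*Censored survival times.* Let $X$ be a lifetime with hazard function $\alpha$, and let $W$ be an independent censoring time. The process $N_t=1(X\le\min\{t,W\})$ follows the model with $\lambda_t=1(\min\{X,W\}\ge t)$. If $P\{\min\{X,W\}\ge1\}>0$, then $\alpha$ is integrable on $[0,1]$ and (i)–(iii) hold. The sieve estimator of the hazard function is then strongly consistent in $L^1[0,1]$ whenever $a_n\to0$ and $na_n\to\infty$.
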